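# Long memory and chaos in the taxonomy of learning dynamics in 2 × 2 games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does adaptive learning in a 2 × 2 game settle down, and when is it chaotic? Pangallo, Sanders, Galla and Farmer studied this question for Experience-Weighted Attraction (EWA) by local stability analysis and simulation. We give global results for deterministic EWA with full weight on forgone payoffs. Our main result holds in every cyclic game, including Matching Pennies, at every positive intensity of choice and every positive discount of experience. Learning is chaotic for all sufficiently small memory loss $\alpha>0$, and its topological entropy has exact order $\sqrt\alpha$. We also remove the symmetry and limiting-case assumptions from their stability theorem, and show that their local stability boundary for Matching Pennies is the exact boundary of global convergence.

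**Key Words:** EWA Learning, Global Convergence, Topological Entropy, Twist Maps.

**JEL Class.:** C62, C73, D83.

## 1 Introduction

We study two players who repeat a 2 × 2 game and revise their mixed strategies by EWA, the learning rule of Camerer and Ho (1999). Pangallo et al. (2022), henceforth PSGF, proposed a taxonomy of the resulting dynamics. Their stability theorem (their Proposition 3) is local and covers symmetric games in a few special or limiting cases. For cyclic games they found where the fixed point loses local stability, and observed chaos numerically.

We prove that chaos occurs in every cyclic game. It requires neither large payoffs nor an asymmetric equilibrium. Provided experience is discounted at a positive rate, it is enough that memory be long but finite.

The mechanism is as follows. With long memory the players use nearly pure strategies and take turns switching action, about once every $\alpha^{-1/2}$ rounds. The effect of a switch depends on where it falls between two rounds. We show that this dependence is always chaotic, however weak it is. Each switch then produces an amount of entropy of order one.

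Sections 2 and 3 define the games and the learning rule. Section 4 compares the results with earlier work, and Section 5 fixes notation. Section 6 states the main results, Section 7 assembles a taxonomy for long memory, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Classes of 2 × 2 games

Following PSGF, we write the payoffs to Row and Column as

$$\begin{pmatrix}a,e&b,g\\c,f&d,h\end{pmatrix}$$

and use them only through the combinations

$$A=\tfrac14(a+d-b-c),\quad B=\tfrac14(a+b-c-d),\quad C=\tfrac14(e+h-f-g),\quad D=\tfrac14(e+f-g-h).$$

A game is *generic* if $|A|\ne|B|$ and $|C|\ne|D|$. Generic games fall into three groups.

**Coordination and anticoordination games** have $|B|<|A|$, $|D|<|C|$ and $AC>0$.

**Cyclic games** have $|B|<|A|$, $|D|<|C|$ and $AC<0$. Their only Nash equilibrium is mixed. Matching Pennies has $B=D=0$ and $C=-A$.

**Dominance-solvable games** have $|B|>|A|$ or $|D|>|C|$.

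## 3 Experience-Weighted Attraction learning

The parameters are the memory loss $\alpha\in(0,1]$, the intensity of choice $\beta>0$ and the discount of experience $\kappa\in[0,1]$. We use the deterministic model of PSGF, with experience at its steady state and full weight on forgone payoffs ($\delta=1$).

Let Row and Column play their first actions with probabilities $\sigma(x)$ and $\sigma(y)$, where $\sigma(x)=(1+\tanh x)/2$. One round of learning is the map $F(x,y)=(x',y')$ given by

$$
\begin{aligned}
x'&=(1-\alpha)x+\tilde\beta(A\tanh y+B),\\
y'&=(1-\alpha)y+\tilde\beta(C\tanh x+D),
\end{aligned}
\qquad \tilde\beta=\beta[1-(1-\alpha)(1-\kappa)].\tag{1}
$$

All statements concern $(x,y)\in\mathbb R^2$, that is, fully mixed strategies. The case $\kappa=0$ is belief learning, and $\kappa=1$ is multiplicative weights with discounted payoffs.

## 4 Overview

For a fixed generic game, fixed $\beta$ and $\kappa$, and all sufficiently small $\alpha>0$, we obtain the following picture.

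| Class of game | $\kappa=0$ | $\kappa>0$ |
|---|---|---|
| Coordination, anticoordination | all orbits converge | all orbits converge if $\beta^2\kappa^2AC<4$ |
| Cyclic | all orbits converge | **chaos, with entropy of order $\sqrt\alpha$** |
| Dominance-solvable | all orbits converge | all orbits converge |

We begin with convergence. Kianercy and Galstyan (2012) classified the rest points of the continuous-time version of (1), which always converges. For $AC>0$ we complete the theorem of PSGF with known tools: their count of rest points, monotonicity, and the Lyapunov function for symmetric neural networks of Marcus and Westervelt (1989) and Wang et al. (1998). For zero-sum games, Sokota et al. (2023) prove convergence of entropy-regularized learning when steps are small enough. For $AC<0$ we give a condition that is exact in Matching Pennies.

Our main contribution concerns chaos. The closest rigorous results treat congestion games through one-dimensional maps, without memory loss (Palaiopanos et al., 2017; Chotibut et al., 2018) or with it (Bielawski et al., 2022). They need a large intensity of choice and asymmetric costs. In zero-sum games with $\alpha=0$, Bailey and Piliouras (2018) prove divergence to the boundary, and Cheung and Piliouras (2019) prove volume expansion in payoff space. Neither result gives recurrent chaos. To our knowledge, positive entropy of (1) had not been proved for any cyclic game. We prove it for all of them, at every $\beta$, with matching upper and lower bounds.

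## 5 Preliminary steps

Put $\lambda=1-\alpha$ and $\gamma=\tilde\beta/\alpha$. Fixed points of (1) correspond to solutions of

$$x=\Psi(x):=\gamma\big[A\tanh\big(\gamma(C\tanh x+D)\big)+B\big].$$

At least one exists, because $\Psi$ is bounded.

The rectangle

$$\mathcal B=\{|x|\le\gamma(|A|+|B|),\ |y|\le\gamma(|C|+|D|)\}$$

is forward invariant and attracts every orbit. We write $h_{\rm top}$ for the topological entropy of $F$ on $\mathcal B$, the exponential growth rate of the number of distinguishable histories of play. By chaos we mean $h_{\rm top}>0$, which implies Li–Yorke chaos (Blanchard et al., 2002).

## 6 Baseline scenario

We first take arbitrary payoffs and sort games by the sign of $AC$.

### 6.1 Fixed point analysis

**Proposition 1.** *Let $AC>0$.*

*(i) There are at most three fixed points. If there is one, it is globally asymptotically stable. If there are two, one is linearly stable and the other has eigenvalue $1$. If there are three, the middle one is linearly unstable and the others are linearly stable. When $B=D=0$, there are three if $\gamma^2AC>1$, and one otherwise.*

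*(ii) Every orbit converges if $\tilde\beta^2AC\le(2-\alpha)^2$. When $B=D=0$, this condition is also necessary.*

The proof is in Appendix A. Part (i) contains the stability assertions of PSGF's Proposition 3 and holds at all intermediate parameter values.

**Proposition 2.** *Let $AC<0$. The fixed point is unique, and it is globally asymptotically stable if*

$$\tilde\beta^2|AC|\le\alpha(2-\alpha).\tag{2}$$

*If $B=D=0$ and (2) fails, no orbit other than the fixed point converges.*

The proof is in Appendix B. In Matching Pennies, (2) is the local stability condition of PSGF.

### 6.2 Unstable dynamics

The following is our main result.

**Proposition 3.** *Fix any cyclic game, any $\beta>0$ and any $\kappa\in(0,1]$. There are constants $\alpha_0,K_1,K_2>0$ such that*

$$K_1\sqrt\alpha\ \le\ h_{\rm top}\ \le\ K_2\sqrt\alpha\qquad\text{for all }0<\alpha<\alpha_0 .$$

The lower bound, proved in Appendix C, has three steps.

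1. As $\alpha\to0$, the switching times obey the equations of a composition of four area-preserving twist maps. Tracking 2 × 2 learning one turn at a time goes back at least to Bailey and Piliouras (2019).
2. The invariant curves of isolated minimizing periodic orbits of this limit never coincide. The idea of complex continuation is due to Ushiki (1980), whose theorem Oliveira (2024) uses for the standard map. That theorem concerns entire maps and hyperbolic saddles. Our map has a lattice of poles and its saddles may be degenerate, so we give a new argument that exploits the poles.
3. We build sub- and supersolutions in the manner of Angenent (1990), starting from a variational argument related to Mather (1991) and Bernard (2008). They are strict, so they still constrain the dynamics when $\alpha>0$.

The upper bound is proved in Appendix D.

## 7 Extensions

### 7.1 Dominance-solvable games

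Suppose that $|B|>|A|$; the case $|D|>|C|$ is symmetric. Every limit point of $x_t$ has the sign of $B$ and modulus at least $\gamma(|B|-|A|)$. For a fixed point $(x^*,y^*)$, put $X=\limsup|x_t-x^*|$ and $Y=\limsup|y_t-y^*|$. By (1),

$$X\le\gamma|A|Y,\qquad Y\le\gamma|C|\operatorname{sech}^2\!\big(\gamma(|B|-|A|)\big)X .$$

Hence every orbit converges if $\gamma^2|AC|\operatorname{sech}^2(\gamma(|B|-|A|))<1$. This holds when $AC=0$. It also holds when $\kappa>0$ and $\alpha$ is small, since then $\gamma\to\infty$.

### 7.2 Belief learning

If $\kappa=0$, then $\tilde\beta=\alpha\beta$, so both (2) and the condition of Proposition 1(ii) hold for small $\alpha$. If $\kappa>0$, then $\tilde\beta\to\beta\kappa$. Together with Sections 6 and 7.1, this proves the table in Section 4. In particular:

**Proposition 4.** *Fix a generic game and parameters with $\beta^2\kappa^2AC<4$. For all sufficiently small $\alpha>0$, learning is chaotic if the game is cyclic and $\kappa>0$. In every other case all orbits converge.*

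## 8 Conclusion

In cyclic games, long memory leads to global convergence under belief learning and to chaos under any positive discount of experience. Several questions remain open. We do not show that the chaotic orbits attract a set of positive area, and they may coexist with stable cycles. The constants in Proposition 3 are not explicit. We do not treat $\delta<1$ or stochastic play.

## References

Angenent, S. (1990). Monotone recurrence relations, their Birkhoff orbits and topological entropy. *Ergodic Theory Dynam. Systems* 10.

Bailey, J. and Piliouras, G. (2018). Multiplicative weights update in zero-sum games. *EC*.

Bailey, J. and Piliouras, G. (2019). Fast and furious learning in zero-sum games. *NeurIPS*.

Bangert, V. (1988). Mather sets for twist maps and geodesics on tori. *Dynamics Reported* 1.

Bernard, P. (2008). The dynamics of pseudographs in convex Hamiltonian systems. *J. Amer. Math. Soc.* 21.

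Bialy, M. and MacKay, R. (2004). Symplectic twist maps without conjugate points. *Israel J. Math.* 141.

Bielawski, J., Chotibut, T., Falniowski, F., Misiurewicz, M. and Piliouras, G. (2022). Unpredictable dynamics in congestion games: memory loss can prevent chaos. arXiv:2201.10992.

Blanchard, F., Glasner, E., Kolyada, S. and Maass, A. (2002). On Li–Yorke pairs. *J. Reine Angew. Math.* 547.

Camerer, C. and Ho, T.-H. (1999). Experience-weighted attraction learning in normal form games. *Econometrica* 67.

Cheung, Y. K. and Piliouras, G. (2019). Vortices instead of equilibria in minmax optimization. *COLT*.

Chotibut, T., Falniowski, F., Misiurewicz, M. and Piliouras, G. (2018). Family of chaotic maps from game theory. arXiv:1807.06831.

Fontich, E. (1999). Stable curves asymptotic to a degenerate fixed point. *Nonlinear Anal.* 35.

Kianercy, A. and Galstyan, A. (2012). Dynamics of Boltzmann Q-learning in two-player two-action games. *Phys. Rev. E* 85.

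Marcus, C. and Westervelt, R. (1989). Dynamics of iterated-map neural networks. *Phys. Rev. A* 40.

Mather, J. (1987). Modulus of continuity for Peierls's barrier. In *Periodic Solutions of Hamiltonian Systems and Related Topics*. Reidel.

Mather, J. (1991). Variational construction of orbits of twist diffeomorphisms. *J. Amer. Math. Soc.* 4.

Mörters, P. and Peres, Y. (2010). *Brownian Motion*. Cambridge University Press.

Oliveira, F. (2024). Positive topological entropy for the standard map. arXiv:2404.02209.

Palaiopanos, G., Panageas, I. and Piliouras, G. (2017). Multiplicative weights update with constant step-size in congestion games. *NeurIPS*.

Pangallo, M., Sanders, J., Galla, T. and Farmer, J. D. (2022). Towards a taxonomy of learning dynamics in 2 × 2 games. *Games Econ. Behav.* 132; arXiv:1701.09043.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

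Ruelle, D. (1978). An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* 9.

Sokota, S. et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*.

Ushiki, S. (1980). Sur les liaisons-cols des systèmes dynamiques analytiques. *C. R. Acad. Sci. Paris* 291.

Wang, X., Jagota, A., Botelho, F. and Garzon, M. (1998). Absence of cycles in symmetric neural networks. *Neural Computation* 10.

## Appendix A. Proof of Proposition 1

In the appendices, $\Delta$ denotes the change over one round. Replacing $y$ by $-y$ if necessary, assume $A,C>0$.

*(i)* The function $\tanh$ has negative Schwarzian derivative, and hence so does $\Psi$. Equivalently, $(\Psi')^{-1/2}$ is strictly convex. So $\Psi'=1$ at no more than two points. If there are two, then $\Psi'>1$ between them and $\Psi'<1$ outside.

By Rolle's theorem there are at most three fixed points. If there are three, $\Psi'>1$ at the middle one and $\Psi'<1$ at the others. If there are two, $\Psi(x)-x$ keeps its sign across one of them. Then $\Psi'=1$ there and at a point between the two, so $\Psi'<1$ at the other.

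The eigenvalues at a fixed point are $\lambda\pm\alpha\sqrt{\Psi'}$, which gives the local claims. If $B=D=0$, then $\Psi$ is odd and $\Psi'$ has its strict maximum $\gamma^2AC$ at $0$, which gives the count.

The map $F$ preserves the strict coordinatewise order. For large $R$, the orbit of $(R,R)$ decreases and that of $(-R,-R)$ increases, so both converge to fixed points. If the fixed point is unique, the rectangles they span are forward invariant neighbourhoods shrinking to it. This proves global asymptotic stability.

*(ii)* Put $p=\tanh x$, $q=\tanh y$, $G(p)=\int_0^p\operatorname{artanh}s\,ds$, and

$$L=\frac{G(p)/\gamma-Bp}{A}+\frac{G(q)/\gamma-Dq}{C}-pq .$$

We have $\tilde\beta(Aq+B)=\alpha x'+\lambda\Delta x$ and $\Delta x\,\Delta p\ge(\Delta p)^2$. Also $\Delta G(p)\le x'\Delta p-\frac12(\Delta p)^2$, strictly if $\Delta p\neq0$. With the same relations for $q$,

$$\Delta L\le-\frac{2-\alpha}{2\tilde\beta}\Big(\frac{(\Delta p)^2}{A}+\frac{(\Delta q)^2}{C}\Big)-\Delta p\,\Delta q\le0 .$$

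The first inequality is strict away from fixed points, so all limit points of an orbit are fixed. Since there are finitely many fixed points, the orbit converges.

If $B=D=0$, the equation $F(x,y)=-(x,y)$ reduces to

$$x=\tfrac{\tilde\beta A}{2-\alpha}\tanh\big(\tfrac{\tilde\beta C}{2-\alpha}\tanh x\big).$$

When $\tilde\beta^2AC>(2-\alpha)^2$ this has a nonzero solution, which gives a 2-cycle. ∎

## Appendix B. Proof of Proposition 2

The fixed point $(x^*,y^*)$ is unique because $\Psi$ decreases. Exchanging the players if necessary, let $a=\tilde\beta A>0$ and $c=-\tilde\beta C>0$. In the coordinates $u=x-x^*$ and $v=y-y^*$,

$$u'=\lambda u+a\,g(v),\qquad v'=\lambda v-c\,f(u),$$

where $f(u)=\tanh(x^*+u)-\tanh x^*$ and $g$ is defined likewise. Let $\Phi$ and $\Gamma$ be the primitives of $f$ and $g$ vanishing at $0$. Since $0<f'\le1$,

$$\Phi(w)\le\Phi(r)+f(w)(w-r)-\tfrac12\big(f(w)-f(r)\big)^2\qquad\text{for all }w,r.$$

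Take $w=\lambda u+s$, and average the cases $r=u$ and $r=0$ with weights $\lambda$ and $\alpha$. Maximizing the result over the value $f(w)$ gives

$$\Phi(\lambda u+s)\le\lambda\big(\Phi(u)-\tfrac12f(u)^2\big)+\tfrac12\big(\lambda f(u)+s\big)^2 .$$

The same holds for $\Gamma$. Put $L=c\Phi(u)+a\Gamma(v)$ and $Q=\frac12\big(cf(u)^2+ag(v)^2\big)$. The cross terms cancel, and (2) says that $\lambda^2+ac\le1$. Therefore

$$L(u',v')\le\lambda(L-Q)+(\lambda^2+ac)Q\le L-\alpha(L-Q).$$

Away from the origin $L>Q$, because $\Phi-\frac12f^2=\int_0^uf(1-f')$, and similarly for $\Gamma$. Thus $L$ is a proper strict Lyapunov function.

For the last claim, note that $F$ is injective. This is clear if $\lambda=0$. Otherwise, suppose two distinct points have the same image. The first equation of (1) forces their coordinate differences to have opposite signs, and the second forces equal signs, a contradiction.

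If $B=D=0$ and (2) fails, the eigenvalues $\lambda\pm i\sqrt{ac}$ make the origin a source. A convergent orbit would have to land on it, which injectivity forbids. ∎

## Appendix C. Proof of Proposition 3: lower bound

Assume $A>0>C$, exchanging the players if necessary, and put $\varepsilon=\sqrt\alpha$. Constants do not depend on $\alpha$. All orbits considered lie in $\mathcal B$, where the increments $\Delta x,\Delta y$ are $O(1)$.

### C.1 Switching times

Define, 4-periodically in $k$,

$$(z^0,z^1,z^2,z^3)=(x,-y,-x,y),\qquad(c_0,c_1,c_2,c_3)=\beta\kappa\,(A+B,\ |C|-D,\ A-B,\ |C|+D).$$

All $c_k$ are positive, and (1) becomes

$$\Delta z^k=-\alpha z^k+(c_k+c_{k+2})\,\sigma(z^{k-1})-c_{k+2}+O(\alpha).\tag{3}$$

Interpolate orbits linearly in time. A *switch of type $k$* is a time $\tau_k$ at which $z^k=0$ and $z^{k-1}>0$. Put $I=\sqrt{c_0c_1c_2c_3}$, and call the switch *admissible* if $\varepsilon c_kz^{k-1}(\tau_k)\in[I/2,2I]$.

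Define

$$T_k(\tau)=\sum_{t\in\mathbb Z}\big[\mathbf 1_{t\ge0}-\sigma(c_k(t-\tau))\big].$$

This function is meromorphic on $\mathbb C$, with poles exactly at

$$\mathbb Z+\frac{i\pi}{c_k}\big(\mathbb Z+\tfrac12\big).\tag{4}$$

It satisfies $T_k(\tau+1)=T_k(\tau)+1$ and $T_k(-\tau)=1-T_k(\tau)$. Hence $\psi_k(\tau)=T_k(\tau)-\tau-\frac12$ is odd, 1-periodic and nonconstant. Set

$$w_k=c_kc_{k+1},\qquad d_k=\frac{w_{k-1}-w_{k+1}}{2w_k},$$

and let $V_k$ be a 1-periodic real primitive of $(w_k+w_{k-1})\psi_k$. For a real sequence $\tau$, put

$$\mathcal E_k(\tau)=V_k'(\tau_k)-w_k(\tau_{k+1}-\tau_k-d_k)+w_{k-1}(\tau_k-\tau_{k-1}-d_{k-1}).$$

This expression is strictly decreasing in $\tau_{k-1}$ and in $\tau_{k+1}$.

**Lemma C.1.** *Fix $K>0$. The following hold uniformly as $\alpha\to0$.*

*(a) After an admissible switch $\tau_k$, the next zero $\tau_{k+1}$ of $z^{k+1}$ is a switch of type $k+1$, near which $z^{k+1}$ is strictly increasing. On $[\tau_k,\tau_{k+1}]$,*

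$$z^k(t)=c_k(t-\tau_k)+O(1),\qquad z^{k+1}(t)=c_{k+1}(t-\tau_{k+1})+O(1).\tag{5}$$

*Moreover,*

$$z^k(t)=c_k(t-\tau_k)+o(1)\qquad\text{for }|t-\tau_k|\le K.\tag{6}$$

*(b) If $\tau_{k-1}$ is admissible and $|\tau_k-\tau_{k-1}-I/(\varepsilon w_{k-1})|\le K$, then $\tau_k$ is admissible and $\mathcal E_k(\tau)=o(1)$.*

*Proof.* (a) Put $u=z^k$ and $v=z^{k+1}$. For $O(1/\varepsilon)$ rounds both are $O(1/\varepsilon)$, so

$$\Delta u=c_k-(c_k+c_{k+2})\sigma(v)+O(\varepsilon),\qquad\Delta v=c_{k+1}-(c_{k+1}+c_{k-1})\sigma(-u)+O(\varepsilon).$$

Since $v(\tau_k)\to-\infty$, this gives (6).

Fix $R$ such that $\Delta u\ge c_k/2$ when $v\le-R$, and $\Delta v\ge c_{k+1}/2$ when $u\ge R$. Then $u$ passes $R$ within $O(1)$ rounds, after which both increase until $v$ reaches $-R$. This takes a time of order $1/\varepsilon$, and $u$ is then of order $1/\varepsilon$. So $v$ keeps increasing and crosses zero $O(1)$ rounds later. Along the way, $\sigma(v)$ and $\sigma(-u)$ are dominated by geometric sequences with bounded sums. Summing the increments gives (5).

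(b) Put $n_j=\tau_{j+1}-\tau_j$. By (5), $z^{k-1}(\tau_k)=I/(\varepsilon c_k)+O(1)$. So $\tau_k$ is admissible, and (5) then gives $n_k=I/(\varepsilon w_k)+O(1)$.

The function $z^{k+1}=-z^{k-1}$ vanishes at $\tau_{k-1}$ and $\tau_{k+1}$. We integrate its derivative, given by (3), between these times. By (5), the memory term contributes

$$\tfrac\alpha2\big(c_{k-1}n_{k-1}^2+c_{k+1}n_k^2\big)+O(\varepsilon).$$

Also by (5), the function $\sigma(z^k(\lfloor s\rfloor))-\mathbf 1_{s>\tau_k}$ decays exponentially in $|s-\tau_k|$ on this interval, uniformly in $\alpha$. By (6), its integral is therefore

$$\int_{\mathbb R}\big[\sigma(c_k(\lfloor s\rfloor-\tau_k))-\mathbf 1_{s>\tau_k}\big]ds+o(1)=\tau_k-T_k(\tau_k)+o(1).$$

Altogether,

$$\tfrac\alpha2\big(c_{k-1}n_{k-1}^2+c_{k+1}n_k^2\big)+c_{k+1}n_k-c_{k-1}n_{k-1}-(c_{k+1}+c_{k-1})\big(\tfrac12+\psi_k(\tau_k)\big)=o(1).$$

Multiply by $c_k$ and use $\alpha w_jn_j^2=I^2/w_j+o(1)=w_{j+2}+o(1)$. Since

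$$w_kd_k-w_{k-1}d_{k-1}=\tfrac12(w_k+w_{k-1}-w_{k+1}-w_{k+2}),$$

the result is $\mathcal E_k(\tau)=o(1)$. ∎

### C.2 The limiting recurrence

Sections C.2 to C.6 do not involve $\alpha$. A *solution* is a sequence with $\mathcal E_k(\tau)=0$ for all $k\in\mathbb Z$. It is determined by any two consecutive terms. The expression $\mathcal E_k$ is the derivative in $\tau_k$ of the action

$$\sum_j\Big[\frac{w_j}{2}(\tau_{j+1}-\tau_j-d_j)^2+V_j(\tau_j)\Big].$$

A finite segment is *minimal* if it minimizes the action given its endpoints. A sequence is minimal if all its finite segments are.

We use the following facts of Aubry–Mather theory (Bangert, 1988). They apply to the action minimized over blocks of four steps, as for any finite composition of positive twist maps (Mather, 1987, 1991).

* **(M1)** The difference of two distinct minimal segments changes sign at most once, and it changes sign at any interior zero.
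* **(M2)** Each minimal solution has a rotation number $\omega$, with $|\tau_{4n}-\tau_0-4n\omega|<1$ for all $n$. Every real $\omega$ occurs.
* **(M3)** Minimal solutions with a given irrational rotation number are strictly ordered.
* **(M4)** Let $\omega=p/q$ with $4\mid q$. The minimal solutions satisfying $\tau_{k+q}=\tau_k+p$ are exactly the minimizers of the action over one period. These *periodic minimizers* exist and are strictly ordered. Every other minimal solution of rotation number $\omega$ lies strictly between two neighbouring ones.

Along a solution, the momentum $\pi_k=w_k(\tau_{k+1}-\tau_k-d_k)$ satisfies $\pi_k-\pi_{k-1}=V_k'(\tau_k)=O(1)$. So (M2) gives $\tau_k=\tau_0+k\omega+O(1)$ for all $k$, locally uniformly in $\omega$. Comparing a segment with integer translates of such a solution, and using (M1), we get:

* **(M5)** A minimal segment stays within $O(1)$ of the chord joining its endpoints, uniformly for bounded slopes.

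### C.3 Isolated periodic minimizers

Let $\xi$ be a periodic minimizer. The Hessian of the action in $\tau_1,\dots,\tau_{q-1}$ at $\xi$ is tridiagonal with negative off-diagonal entries. It is a proper principal block of a positive semidefinite matrix of the same kind. So it is positive definite, and its inverse has positive entries.

By the implicit function theorem, the critical segment near $\xi$ with endpoints $\xi_0+a$ and $\xi_q+a'$ has an analytic action $H(a,a')$, with $H_{12}<0$. Put $W(a)=H(a,a)$.

**Lemma C.2.** *For some rotation number $p/q$, the periodic minimizers form a discrete set, and for each of them $W$ has a strict local minimum at $0$.*

*Proof.* We first show that some solution is not minimal, by an averaging argument of Hopf type (compare Bialy and MacKay, 2004). The maps $(\tau_k,\pi_k)\mapsto(\tau_{k+1},\pi_{k+1})$ preserve area on the cylinder and change $\pi$ by $O(1)$. Draw $(\tau_0,\pi_0)$ uniformly from $[0,1]\times[0,R]$. Then for each fixed $k$, the law of $\tau_k$ mod $1$ tends to the uniform law as $R\to\infty$.

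For $0\le k\le N$ put $\eta_k=\sin(\pi k/N)\,(1-sV_k''(\tau_k))$, with $0<s<1$. Consider the second variation

$$\sum w_k(\eta_{k+1}-\eta_k)^2+\sum V_k''(\tau_k)\eta_k^2 .$$

Since $\int_0^1V_k''=0$ and $\int_0^1(V_k'')^2>0$, its expectation as $R\to\infty$ is at most $O(1/N+Ns^2)-cNs$, with $c>0$. This is negative for small $s$ and large $N$. So a nonminimal solution $\tau$ exists.

Suppose that, for every rational rotation number, the values $\xi_0$ of the periodic minimizers fill $\mathbb R$. By (M3) and (M4), minimal solutions with equal rotation numbers are then strictly ordered.

Consider the values $\tau_1'$ of minimal solutions with $\tau'_0=\tau_0$. This set is closed, is unbounded in both directions by (M2), and omits $\tau_1$. The ends of the gap containing $\tau_1$ give two minimal solutions that meet at $k=0$, so their rotation numbers differ. By (M1), a periodic minimizer through $\tau_0$ with an intermediate rotation number lies in the gap. This is a contradiction.

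So for some $p/q$ the closed set $\mathcal Z$ of values $\xi_0$ is not $\mathbb R$. By compactness and strict ordering, $\xi$ depends continuously on $\xi_0\in\mathcal Z$. Hence near $\xi_0$ the set $\mathcal Z$ equals $\{\xi_0+a:W(a)=W(0)\}$. By analyticity, each point of $\mathcal Z$ is isolated or interior. The nonisolated points thus form an open and closed proper subset of $\mathbb R$, which must be empty. ∎

Fix this $\omega=p/q$, and let $P(\tau_0,\tau_1)=(\tau_q-p,\tau_{q+1}-p)$ along solutions. A *connection* is a solution for which $(\tau_{k+nq}-np)_k$ tends to a periodic minimizer, eventually strictly monotonically, both as $n\to+\infty$ and as $n\to-\infty$. The two limits may differ.

### C.4 Local invariant curves

Curves of the following kind are known at degenerate fixed points (Fontich, 1999). We include a proof because we need their complex domains.

**Lemma C.3.** *Fix a periodic minimizer $\xi$ and one of its two sides. There is an injective holomorphic immersion $\phi:\mathcal D\to\mathbb C^2$, real on $\mathbb R$, with $P\circ\phi=\phi\circ L$, of one of two forms:*

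* *$\mathcal D$ is a disc about $0$, $L\zeta=\zeta/\Lambda$ with $\Lambda>1$, and $\phi(0)=(\xi_0,\xi_1)$;*
* *$\mathcal D$ is a sector $\{|\operatorname{Im}\zeta|<c(\operatorname{Re}\zeta-R)\}$, $L\zeta=\zeta+1$, and $\phi\to(\xi_0,\xi_1)$ at infinity.*

*Every real orbit of $P$ tending strictly monotonically to $\xi$ from that side eventually lies in $\phi(\mathcal D\cap\mathbb R)$. The same statements hold for $P^{-1}$.*

*Proof.* Reflection and time reversal preserve the properties of $H$ and $W$, so we treat forward convergence from above. Near $\xi$, the numbers $a_n=\tau_{nq}-np-\xi_0$ satisfy

$$H_2(a_{n-1},a_n)+H_1(a_n,a_{n+1})=0.$$

Use the local coordinates $a=a_n$ and $e=a_n-a_{n-1}$. By Lemma C.2, $-W'(a)/H_{12}(a,a)=\mu a^{2m-1}+O(a^{2m})$ for some $\mu>0$ and $m\ge1$. So $P$ is the holomorphic germ

$$e'=e+\mu a^{2m-1}+O(|a|^{2m}+|e|^2),\qquad a'=a+e'.\tag{7}$$

If $m=1$, this is a saddle with positive eigenvalues. The holomorphic stable manifold theorem and Koenigs linearization give the first form.

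Let $m\ge2$ and $r=\sqrt{\mu/m}$. On a real orbit with $a_n\downarrow0$, multiply (7) by $-(e+e')$ and sum:

$$e_n^2=\sum_{j\ge n}(a_{j-1}-a_{j+1})\big(\mu a_j^{2m-1}+O(a_j^{2m}+e_j^2)\big).$$

Thus $\sup_{j\ge n}e_j^2\le O(a_{n-1}^{2m})+O(a_{n-1})\sup_{j\ge n}e_j^2$. Hence $e_n=O(a_{n-1}^m)$ and $a_n/a_{n-1}\to1$. The sum is then asymptotic to $2\mu\int_0^{a_n}a^{2m-1}da$, so $e_n/a_n^m\to-r$.

Substitute $e=a^m(\eta-r)$ and $Z=a^{1-m}/((m-1)r)$. With $s=2m/(m-1)>2$, the map (7) becomes

$$Z'=Z+1+f,\qquad\eta'=\eta+\frac{s\eta+g}{Z}.$$

Here $f$ and $g$ are holomorphic in $(a,\eta)$ near $0$, with $f=O(|a|+|\eta|)$ and $g=O(|a|+|\eta|^2)$. Put $\nu=1/(m-1)$, and fix $K$ with $|g|\le K(|Z|^{-\nu}+|\eta|^2)$.

On $\Sigma=\{|\operatorname{Im}Z|<\operatorname{Re}Z-R\}$, consider the holomorphic functions $u$ that are real on $\mathbb R$ and satisfy $|u|\le2K|Z|^{-\nu}$. They form a convex set, compact for locally uniform convergence. Define

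$$(\mathcal Tu)(Z)=\frac{u(Z+1+f)-g/Z}{1+s/Z},$$

with $f$ and $g$ evaluated at $\eta=u(Z)$. For large $R$ we have $Z+1+f\in\Sigma$, and

$$|Z+1+f|\ge|Z|,\qquad|g|\le2K|Z|^{-\nu},\qquad|1+s/Z|\ge1+1/|Z|.$$

So $\mathcal T$ maps this set continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point $u$, whose graph is invariant.

Cauchy's estimate gives $du/dZ=O(Z^{-1-\nu})$ on the real axis. Along the real orbit above, $\eta_n-u(Z_n)$ is therefore multiplied at each step by $1+(s+o(1))/Z_n$, which eventually exceeds $1$. Since this difference tends to $0$, it is eventually $0$.

Finally, let $\mathcal R(Z)=Z+1+O(|Z|^{-\nu})$ be the map induced on the graph. On a narrower invariant sector far to the right, $d\mathcal R/dZ=1+O(|Z|^{-1-\nu})$ and $\operatorname{Re}\mathcal R^n(Z)\ge\operatorname{Re}Z+n/2$. So the derivatives of $\mathcal R^n$ converge uniformly to a function close to $1$.

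For a real base point $Z_*$, it follows that $\zeta=\lim(\mathcal R^n(Z)-\mathcal R^n(Z_*))$ exists and is univalent. It conjugates $\mathcal R$ to $\zeta\mapsto\zeta+1$, and its image contains a sector. Parametrizing the graph by $\zeta$ gives $\phi$. ∎

### C.5 Invariant curves do not coincide

**Lemma C.4.** *There are at most countably many connections.*

*Proof.* Write $\phi_+$ for a curve given by Lemma C.3 for $P$, and $\phi_-$ for one given for $P^{-1}$. If $\phi_-$ is defined on a sector, replace $\zeta$ by $-\zeta$. Then $P\phi_\pm=\phi_\pm L_\pm$, where $L_-\zeta$ is $\Lambda_-\zeta$ or $\zeta+1$, and $L_+\zeta$ is $\zeta/\Lambda_+$ or $\zeta+1$.

*Step 1: continuation.* Each step of the recurrence, forward or backward, is an injective locally biholomorphic map away from the poles (4). We use the functional equation to continue $\phi_\pm$ one step at a time. At each step the relevant coordinate is real on $\mathbb R$, so it is not identically equal to a pole. We therefore discard only a relatively closed countable set, and the domain remains connected. The results are injective holomorphic immersions $\phi_\pm:\Omega_\pm\to\mathbb C^2$, where $\Omega_\pm\supset\mathbb R$ are open with countable complements in $\mathbb C$.

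Suppose there are uncountably many connections. There are only countably many curves, so for one pair the equation $\phi_-(\zeta)=\phi_+(\zeta')$ has uncountably many real solutions. At an accumulation point of these solutions, the two germs of curves coincide.

Consider the open set of $\zeta\in\Omega_-$ at which the germ of the curve $\phi_-$ is a germ of the curve $\phi_+$. Let $U$ be its component containing this point. Then $\chi=\phi_+^{-1}\phi_-$ is univalent on $U$.

*Step 2: $\chi$ is a Möbius map.* We use three classical facts (Ransford, 1995; Mörters and Peres, 2010):

* Planar Brownian motion almost surely avoids a given countable set, and leaves any domain whose complement is not polar.
* A conformal map sends Brownian motion, run until it exits the domain, to time-changed Brownian motion run until it exits the image. It also preserves nonpolarity of the complement.
* Closed polar sets are removable for bounded holomorphic functions.

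Suppose $\mathbb C\setminus U$ is not polar. Then almost every Brownian path exits $U$ at a point $\zeta\in\Omega_-$, while its image under $\chi$ converges to a point $\zeta'\in\Omega_+$. The germs of $\phi_-$ at $\zeta$ and of $\phi_+$ at $\zeta'$ have a nonisolated intersection, so they coincide. Hence $\zeta\in U$, a contradiction.

So $\mathbb C\setminus U$ is polar. Near this set and near infinity, $\chi$ omits an open set of values, by univalence. It therefore extends meromorphically to the sphere. Being injective on a dense open set, it is Möbius.

Near the real accumulation point we have $\chi L_-=L_+\chi$, so this holds everywhere. Either both $L_\pm$ are translations and $\chi$ is a translation, or both are dilations and $\chi(\zeta)=\text{const}/\zeta$.

*Step 3: the poles give a contradiction.* Let $\tau(z)$ be the solution with initial data $\phi_-(z)$ in the first case, and $\phi_-(\Lambda_-^z)$ in the second. Each $\tau_k(z)$ is holomorphic near $\mathbb R$, and

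$$\tau_{k+q}(z)=\tau_k(z+1)+p.\tag{8}$$

Each $\tau_k$ also extends holomorphically to the far left end of any horizontal strip, through $\phi_-$, and to its far right end, through $\phi_+\chi$.

Let $\rho$ be the supremum of the numbers $r$ such that all $\tau_k$ extend holomorphically to $|\operatorname{Im}z|<r$. By (8) only $q$ functions matter, so $\rho>0$. In the strip $|\operatorname{Im}z|<\rho$, the function $\tau_k$ omits the poles of $T_k$, because the recurrence expresses $T_k(\tau_k)$ in terms of holomorphic functions. If $\rho=\infty$, Picard's theorem makes $\tau_0$ and $\tau_1$ constant, which is false. So $\rho$ is finite.

Take $z_0$ with $|\operatorname{Im}z_0|=\rho$. By (8), $\tau_k$ is holomorphic at $z_0$ for all sufficiently negative $k$. If $\tau_{k-1}$ and $\tau_k$ are holomorphic there, then $\tau_{k+1}$ is meromorphic there.

Suppose $\tau_{k+1}$ had a pole at $z_0$. The image of a half-disc at $z_0$ inside the strip would contain an unbounded sector, and hence arbitrarily large discs. By (4), it would contain a pole of $T_{k+1}$, which we have excluded.

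By induction, every $\tau_k$ is holomorphic at every boundary point of the strip. Compactness, the extension at the two ends, and (8) now give a wider strip. This contradicts the definition of $\rho$. ∎

### C.6 Strict sub- and supersolutions

**Lemma C.5.** *There are integers $N,K>0$ and $M$, and a number $\theta>0$, with the following property. Let $g$ be any function with $g(0)=0$ that is linear on each interval $[nN,(n+1)N]$, with increment $M-1$ or $M+1$ across it. Then there are sequences $\underline\tau<\overline\tau$, both within $K$ of $g$, such that $\underline\tau_0<0<\overline\tau_0$ and*

$$\mathcal E_k(\overline\tau)\ge\theta,\qquad\mathcal E_k(\underline\tau)\le-\theta\qquad\text{for all }k.$$

*Proof.* For $4\mid N$, let $S_N(a,a')$ be the least action of a segment on $[0,N]$ from $a$ to $a'$. For integers $i,j$, put

$$G(a)=S_N(-i,a)+S_N(a,j).$$

This function is locally Lipschitz. Joining two minimal segments at $\tau_0=a$ gives a segment $\tau$ on $[-N,N]$ with $\mathcal E_k(\tau)=0$ for $0<|k|<N$. Moving only $\tau_0$ shows that

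$$G(a+s)\le G(a)+\mathcal E_0(\tau)s+O(s^2),\tag{9}$$

uniformly in $N,i,j$. In particular $G'(a)=\mathcal E_0(\tau)$ wherever $G$ is differentiable.

We claim that, for some $\eta>0$, the oscillation of $G$ on $[0,1]$ is at least $\eta$ whenever $N$ is large and $i/N,j/N$ are within $\eta$ of $\omega$.

If not, the oscillation tends to $0$ along a sequence with $N\to\infty$ and $i/N,j/N\to\omega$. Fix any $a\in(0,1)$. By (9), $\mathcal E_0(\tau)\to0$. By (M5), a subsequence of the segments converges to a solution with $\tau_0=a$, with both halves minimal, and with $\tau_k-k\omega$ bounded.

Apply (M1) to each half and its translate $\tau_{k+q}-p$. Either $\tau$ is a periodic minimizer, or $(\tau_{k+nq}-np)_k$ is eventually strictly monotone in both directions. In the latter case its limits are periodic and minimal, so $\tau$ is a connection. Since $a$ was arbitrary, this contradicts Lemmas C.2 and C.4. The claim follows.

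By (M5), $\Theta(j)=S_N(0,j+1)-S_N(0,j)$ is bounded independently of $N$ for $|j/N-\omega|\le\eta$. For large $N$ we can therefore choose $M$, with $[M-4,M+4]$ inside this range, such that

$$\Theta(M+3)-\Theta(M-3)<\eta .$$

Note that $G(1)-G(0)=\Theta(i)-\Theta(j-1)$.

For $(i,j)=(M-3,M+4)$ we get $G(1)-G(0)>-\eta$. By the claim, $G$ cannot be nonincreasing on $[0,1]$, so $\mathcal E_0(\tau)>0$ for some $a\in(0,1)$. Keep $\tau_{-1},\tau_0,\tau_1$ fixed, and solve $\mathcal E_k=\theta$ outwards for a small $\theta>0$. This gives a segment $v$ with

$$\mathcal E_k(v)\ge\theta\ \ (|k|<N),\qquad v_0\in(0,1),\qquad v_{\pm N}>\pm M+2 .$$

For $(i,j)=(M+3,M-2)$ we get $G(1)-G(0)<\eta$. The same argument gives a segment $u$ with

$$\mathcal E_k(u)\le-\theta\ \ (|k|<N),\qquad u_0\in(0,1),\qquad u_{\pm N}<\pm M-1 .$$

Define

$$\overline\tau_k=\min_{n:\,|k-nN|\le N}\big(v_{k-nN}+g(nN)\big),\qquad\underline\tau_k=\max_{n:\,|k-nN|\le N}\big(u_{k-nN}+g(nN)\big).$$

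By the endpoint inequalities, neither extremum is attained at an endpoint of a translate: the translate centred there does strictly better. Since $\mathcal E_k$ decreases in the neighbouring terms, the required inequalities hold. Both sequences stay within a distance of $g$ that does not depend on $g$. To finish, add a fixed large integer to $\overline\tau$ and subtract it from $\underline\tau$. ∎

### C.7 Back to the learning dynamics

A linear flow on a torus returns to any neighbourhood of its starting point with bounded gaps. So for every $\alpha$ there are a number $J=I/\varepsilon+O(1)$ and 4-periodic integers $\ell_k$ with $|w_k\ell_k-J|<\theta/4$.

Take $g$ as in Lemma C.5, and add $\ell_0+\dots+\ell_{k-1}$ to both $\underline\tau_k$ and $\overline\tau_k$, for $k\ge1$. The shifted sequences satisfy

$$\mathcal E_k(\overline\tau)\ge\theta/2,\qquad\mathcal E_k(\underline\tau)\le-\theta/2\qquad(k\ge1).$$

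Every sequence between them has increments $I/(\varepsilon w_k)+O(1)$, uniformly in $g$ and $k$. Take $\alpha$ so small that Lemma C.1(b) applies to such increments, with $|\mathcal E_k|<\theta/2$.

Start (1) at $(0,Y)$, with $\varepsilon c_0Y\in[I/2,2I]$. For small $\alpha$ these points lie in $\mathcal B$, and $\tau_0=0$ is an admissible switch. By Lemma C.1(a), the switch following an admissible one depends continuously on $Y$.

We construct nested compact intervals $\mathcal I_k$ of values of $Y$ with two properties:

* on $\mathcal I_k$, the switches $\tau_0,\dots,\tau_k$ are admissible and satisfy $\underline\tau_j\le\tau_j\le\overline\tau_j$;
* on $\mathcal I_k$, the time $\tau_k$ takes both values $\underline\tau_k$ and $\overline\tau_k$.

The interval $\mathcal I_1$ exists because $\tau_1=Y/c_1+O(1)$. Given $\mathcal I_k$, at a point where $\tau_k=\overline\tau_k$ we have

$$w_k(\tau_{k+1}-\overline\tau_{k+1})=\mathcal E_k(\overline\tau)-\mathcal E_k(\tau)+w_{k-1}(\overline\tau_{k-1}-\tau_{k-1})>0 .$$

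Likewise $\tau_{k+1}<\underline\tau_{k+1}$ at a point where $\tau_k=\underline\tau_k$. The intermediate value theorem gives $\mathcal I_{k+1}$. Any point of $\bigcap_k\mathcal I_k$ yields an orbit whose switches all lie between $\underline\tau$ and $\overline\tau$.

Now let $g$ keep the same slope on each block of $K+1$ consecutive intervals. There are $2^n$ choices for the first $n$ blocks, which last $O(n/\varepsilon)$ rounds. Take two choices, and let $k$ be the end of the first block on which they differ. Their switching times satisfy

$$2\le|\tau_k-\tau_k'|\le4K+2.$$

By (6), for small $\alpha$ the two orbits differ by at least $\min_jc_j$ at round $\lfloor\tau_k\rfloor$. We thus have $2^n$ separated orbits of length $O(n/\varepsilon)$, and so $h_{\rm top}\ge K_1\sqrt\alpha$. ∎

## Appendix D. Proof of Proposition 3: upper bound

Again assume $A>0>C$. Implied constants do not depend on $\alpha$. Write $z=(x,y)$, $S=\operatorname{sech}^2x+\operatorname{sech}^2y$, and

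$$E(z)=|C|\log\cosh x-Dx+A\log\cosh y+By+\text{const}.$$

The function $E$ is strictly convex with bounded gradient. We choose the constant so that $E\asymp1+|z|$. Then (1) reads $\Delta z=-\alpha z+\tilde\beta(E_y,-E_x)$.

On $\mathcal B$, both $\alpha z$ and $\Delta z$ are bounded. Since $\operatorname{sech}^2$ changes by a bounded factor over a bounded distance, Taylor's formula gives

$$\Delta E=Q-\alpha\,z\cdot\nabla E,\qquad Q\asymp(\Delta x)^2\operatorname{sech}^2x+(\Delta y)^2\operatorname{sech}^2y\lesssim S.\tag{10}$$

Let $\mu$ be an ergodic invariant probability measure on $\mathcal B$ with positive entropy. Every continuous function $\varphi$ satisfies $\int\Delta\varphi\,d\mu=0$. We use this three times.

First, $y\,\Delta x\ge c|y|-O(1+|x|)$ for some $c>0$. Hence $\Delta(y\tanh x)\ge c'|y|\operatorname{sech}^2x-O(1)$ for some $c'>0$. The function $-x\tanh y$ gives the symmetric bound. Therefore $\int ES\,d\mu=O(1)$.

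Second, $\Delta(E^2)=2E\,\Delta E+O(1)$, and convexity gives $z\cdot\nabla E\ge E-E(0)$. By (10) and the first estimate, $\alpha\int E\,(E-E(0))\,d\mu\le O(1)$. Hence $\int E^2d\mu=O(1/\alpha)$, and $\int|z|\,d\mu=O(\alpha^{-1/2})$.

Third, integrating (10) gives

$$\int Q\,d\mu=\alpha\int z\cdot\nabla E\,d\mu=O(\sqrt\alpha).\tag{11}$$

At $\alpha=0$, the minimum point of $E$ is a fixed point with eigenvalues $1\pm i\varpi$ for some $\varpi\ne0$, so it is a source. The map $F$ is injective by Appendix B. So there is a fixed neighbourhood $\mathcal N$ of this point which $F^{-1}$ contracts into itself for all small $\alpha$. By invariance, $\mu(\mathcal N)$ equals the mass of the fixed point of $F$. This mass is $0$, since $\mu$ is ergodic with positive entropy.

Outside $\mathcal N$,

$$S\lesssim E_y^2\operatorname{sech}^2x+E_x^2\operatorname{sech}^2y\lesssim Q+\alpha^2 .$$

On compact sets, the first inequality holds because $\nabla E\neq0$. If $|y|\ge|x|$ and $|y|$ is large, it holds because $|E_y|$ is bounded below and $S\le2\operatorname{sech}^2x$. The case of large $|x|\ge|y|$ is symmetric. The second inequality follows from $\tilde\beta(E_y,-E_x)=\Delta z+\alpha z$ and the boundedness of $x^2\operatorname{sech}^2x$. With (11), we get $\int S\,d\mu=O(\sqrt\alpha)$.

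Ruelle's (1978) inequality bounds the entropy $h_\mu$ by the sum of the positive Lyapunov exponents. The Jacobian of $F$ has norm at most $1+O(S)$, so

$$h_\mu\lesssim\int S\,d\mu\lesssim\sqrt\alpha .$$

The variational principle gives $h_{\rm top}\le K_2\sqrt\alpha$. ∎
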